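# Adaptive posterior contraction for conditional densities, uniformly in the predictor

Claude

*Autonomous unpublished manuscript*

**Abstract:** Optimal posterior convergence rates for predictor-dependent mixtures are known for losses that average over the predictor. We study the sup-$L_1$ distance, which controls the error at every predictor value. Our prior joins independent probit stick-breaking mixtures of Gaussian regressions over random windows. It does not depend on the sample size, the design or the smoothness of the truth. For every design satisfying a doubling condition, the posterior is strongly sup-$L_1$ consistent at every $L_1$-continuous conditional density obeying a weak moment bound. If the true log-density has Hölder smoothness $s>0$ and the $p$-dimensional predictor has a density bounded above and below, the same posterior contracts at the minimax rate $n^{-s/(2s+p+1)}$ up to a logarithmic factor. For other doubling designs the rate adjusts to the local amount of data. The main tool is a local version of Schwartz's theorem, obtained by thinning the sample. We also give a corrected sup-$L_1$ consistency theorem for probit stick-breaking mixtures without windows.

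**AMS subject classifications:** Primary 62G07, 62G20; secondary 62F15.

**Keywords and phrases:** Adaptation, Bayesian nonparametrics, Density regression, Probit stick-breaking process, Supremum loss.

## 1. Introduction

Bayesian density regression is often based on mixtures

$$
f(y\mid x)=\sum_l \pi_l(x)\,\phi_{\sigma_l}(y-\mu_l-x'\beta_l), \tag{1.1}
$$

where $\phi_\sigma$ is the $N(0,\sigma^2)$ density and the weights vary with a predictor $x\in\mathcal X=[0,1]^p$. Common choices of weights are the kernel stick-breaking process (Dunson and Park, 2008) and the probit stick-breaking process (Chung and Dunson, 2009; Rodriguez and Dunson, 2011). Prediction at an arbitrary $x$ calls for a guarantee in the distance

$$
d_{SS}(f,f_0)=\sup_{x\in\mathcal X}\|f(\cdot\mid x)-f_0(\cdot\mid x)\|_1 .
$$

Most of the theory replaces the supremum by an average under the design distribution $Q$. For such losses, Norets and Pelenis (2014) prove consistency of covariate-dependent mixtures, and Shen and Ghosal (2016) and Norets and Pati (2017) obtain adaptive rates.

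Our starting point is the preprint of Pati, Dunson and Tokdar, cited below as PDT. Its Theorem 6.11 asserts $d_{SS}$-consistency, without a rate, for (1.1) with probit-transformed Gaussian process weights, at every $f_0$ in the Kullback–Leibler support. That statement needs further hypotheses. Its proof bounds $\frac12\int_{C_k}\|f_k-f_0\|_1\,dQ$ below by $\epsilon/4$, omitting a factor $Q(C_k)$ that can be arbitrarily small. If $Q$ gives no mass to some ball, two truths that differ only on that ball generate the same data, so the conclusion cannot hold for both. The journal version (Pati, Dunson and Tokdar, 2013) works with the integrated distance.

Few other results concern uniform losses in this model. Xiang and Walker (2013) study consistency under fixed designs. The closest work is De Blasi and Walker (2016), who study $d_{SS}$ when the conditional density is constant on the cells of a partition that is refined as the sample grows. Convergence is then driven by the chosen speed of refinement, and piecewise constant fits cannot exploit smoothness beyond Lipschitz. For a sample-size dependent polynomial series prior, Norets and Petterson (2026) obtain by interpolation a rate that is uniform in both $x$ and $y$. It is $n^{-\{s-(p+1)/2\}/(2s+p+1)}$, over Sobolev-type classes with $s>(p+1)/2$. In other models, adaptive supremum-norm rates are known for spike-and-slab and tree priors (Hoffmann, Rousseau and Schmidt-Hieber, 2015; Ročková and Rousseau, 2021).

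In this article we construct one prior on mixtures of the form (1.1) with two properties.

1. It is strongly $d_{SS}$-consistent under continuity and a weak moment condition, for every doubling design (Theorem 6.8).
2. For every smoothness $s>0$ and every $p$, it contracts in $d_{SS}$ at the minimax rate up to logarithms when the design density is bounded above and below. For general doubling designs the bound at each $x$ depends on the design near $x$ (Theorem 6.9 and Corollary 6.10).

To our knowledge, no prior for conditional densities was previously known to adapt at the minimax exponent in this loss.

The prior is a modification of that of PDT. It consists of independent truncated probit stick-breaking mixtures, each confined to a window whose width matches its permitted roughness. For the unmodified prior we prove less. It is $d_{SS}$-consistent under a lower bound on the design and a quantitative Kullback–Leibler condition (Theorem 7.1).

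The method rests on the following observation. Placing a new component in front of a stick-breaking mixture replaces $f$ by $Vg+(1-V)f$. The new likelihood is an average over random subsamples, in which observation $i$ is handed to $g$ with probability $V(x_i)$. We can therefore run the argument of Schwartz (1965) on such a subsample, with the posterior from the other observations serving as the prior. Only the cost of fitting one window has to be paid.

## 2. Notations

We write $|\cdot|$ for the maximum norm and $|\cdot|_1$ for the $\ell_1$ norm of a vector, and $B(x,r)=\{x'\in\mathcal X:|x'-x|\le r\}$. The standard normal density and distribution function are $\phi$ and $\Phi$. We use the Mills ratio bound $\phi(t)\le(1+|t|)\min\{\Phi(t),1-\Phi(t)\}$. The symbol $\partial_v$ denotes a derivative in a direction $v$ with $|v|\le1$. For conditional densities, $v$ ranges over directions in $(x,y)$.

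For $s>0$ and $m=\lceil s\rceil-1$, the norm $\|\cdot\|_{C^s}$ is the sum of the suprema of the partial derivatives of order at most $m$ and the $(s-m)$-Hölder seminorms of those of order $m$. Constants $c,C$ may change between occurrences. So may the exponent in $L_n$, which stands for a power $(\log n)^C$. Asymptotic inequalities are meant for all large $n$, uniformly in the location $x_0\in\mathcal X$ under consideration.

## 3. Gaussian process priors

Let $\alpha$ be the centered Gaussian process with covariance $\tau^2\exp(-\lambda\|x-x'\|_2^2)$, where $\tau,\lambda>0$. Comparing covariances shows that, for any $x_0\in\mathcal X$, it can be represented as

$$
\alpha(x_0+u)=\tau e^{-\lambda u'u}\sum_{k\in\mathbb N_0^p}\xi_kc_ku^k,\qquad c_k=\{(2\lambda)^{|k|_1}/k!\}^{1/2}, \tag{3.1}
$$

with independent standard normal $\xi_k$. The paths therefore extend to entire functions. Put
$$\|\alpha\|_*=\sup\{|\alpha(z)|:z\in\mathbb C^p,\ |z|\le2\}.$$
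Since $\sum_k(1+|k|_1)c_k3^{|k|_1}<\infty$, every event $\{\|\alpha\|_*\le\epsilon\}$ has positive probability.

**Lemma 3.1.** *Fix an integer $r\ge0$. Suppose that the partial derivatives of $\alpha^*$ of orders $0,\dots,r+1$ are bounded by $R\ge1$ on $\mathcal X$. For $0<\rho\le1$,*

$$
P\Big\{\sup_{B(x_0,\rho)}|\alpha-\alpha^*|\le CR\rho^{r+1},\ \|\alpha\|_*\le CR\Big\}\ge\rho^Ce^{-CR^2},
$$

*where $C$ depends only on $r,p,\tau,\lambda$.*

*Proof.* Let $\xi_k^*c_k$, $|k|_1\le r$, be the Taylor coefficients at zero of $\tau^{-1}e^{\lambda u'u}\alpha^*(x_0+u)$. Then $|\xi_k^*|\le CR$. Consider the event that $|\xi_k-\xi_k^*|\le\rho^{r+1}$ for $|k|_1\le r$ and $|\xi_k|\le|k|_1$ for all other $k$. It has at least the stated probability. On it, both bounds follow from (3.1) and Taylor's theorem. $\square$

## 4. Conditional density estimation

The data $D_n=\{(x_i,y_i)\}_{i\le n}$ are i.i.d., with $x_i\sim Q$ and $y_i\mid x_i\sim f_0(\cdot\mid x_i)$. Let $\mathcal F_d$ be the set of conditional densities for which $x\mapsto f(\cdot\mid x)$ is continuous into $L_1(\mathbb R)$. In Section 6 we assume the following doubling condition.

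**D.** There are $D\ge1$ and $d>0$ such that $Q\{B(x,R)\}\le D(R/r)^dQ\{B(x,r)\}$ for all $x\in\mathcal X$ and $0<r\le R$.

This implies $Q\{B(x,r)\}\ge r^d/D$ for $r\le1$. It holds if $Q$ has a density bounded above and below, and also for products of beta distributions.

### 4.1. Probit stick-breaking mixtures of Gaussian linear regressions

These are the mixtures (1.1) with

$$
\pi_l(x)=\Phi\{\alpha_l(x)\}\prod_{j<l}[1-\Phi\{\alpha_j(x)\}],\qquad(\mu_l,\beta_l,\sigma_l)\sim G_0. \tag{4.1}
$$

We include an intercept because otherwise every kernel is centered at zero when $x=0$. In Section 6 the base measure satisfies:

**G.** Under $G_0$, the vector $(\mu,\beta,\log\sigma)$ has a density bounded below by $\exp\{-C(1+|\mu|+|\beta|+|\log\sigma|)^C\}$.

Any nondegenerate normal law for this vector qualifies.

For $a\in\mathbb N$, let $\Lambda_a$ be the law of the mixture (1.1), (4.1) with $a$ terms, the last stick length being set to one. All its ingredients are independent. Each $\alpha_l$ is the process of Section 3, and each atom is drawn from $G_0$, conditioned respectively on

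$$
\|\alpha_l\|_*\le\sqrt a,\qquad 1+|\beta_l|_1\le a\sigma_l. \tag{4.2}
$$

### 4.2. Localized mixtures

Let $\psi(t)=e^{-1/t}1\{t>0\}$ and $\omega(t)=\psi(t)/\{\psi(t)+\psi(1-t)\}$, and set
$$\chi(u)=\prod_{j=1}^p\omega(2+u_j)\,\omega(2-u_j).$$
Thus $\chi$ is smooth, equals one on $[-1,1]^p$, and vanishes outside $(-2,2)^p$.

Draw i.i.d. *blocks* $(A_h,\Gamma_h,g_h)$, $h\ge1$, as follows. The *level* has law $P(A_h=a)=2^{-a}$, $a\ge1$. Given $A_h=a$, the center $\Gamma_h$ is uniform on $\{0,1/a,\dots,1\}^p$, and independently $g_h\sim\Lambda_a$. With the *gates* $V_h(x)=\chi\{A_h(x-\Gamma_h)\}$, define

$$
f(y\mid x)=\sum_{h\ge1}V_h(x)\prod_{l<h}\{1-V_l(x)\}\;g_h(y\mid x). \tag{4.3}
$$

We write $\Pi$ for the law of the blocks and for the induced law of $f$. The outer weights are of the kernel stick-breaking type of Dunson and Park (2008).

A block of level one has $V_h\equiv1$ on $\mathcal X$. If $N$ is the number of blocks preceding the first such block, the sum (4.3) stops at $h=N+1$. Every draw is therefore a finite mixture of the form (1.1) with smooth weights.

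## 5. Neighborhoods and cell probabilities

Our tests compare probabilities of finitely many sets. Given disjoint *cells* $C_1,\dots,C_M\subset\mathcal X\times\mathbb R$, put

$$
\Delta(f)=\sum_{j=1}^M\Big|\int_{C_j}(f-f_0)\,dy\,dQ\Big|.
$$

Suppose $k$ i.i.d. observations are sorted into $M+1$ classes. By Hoeffding's inequality and a union bound over sets of classes, the $\ell_1$ distance between the empirical and true class probabilities is at least $\epsilon/2$ with probability at most

$$
2^{M+1}e^{-k\epsilon^2/8}. \tag{5.1}
$$

Consider the test that rejects when the empirical probabilities are at least $\epsilon/2$ from the null. Both its errors are bounded by (5.1), against all alternatives at distance more than $\epsilon$. Tests built from linear estimators were used for contraction in strong norms by Giné and Nickl (2011).

For $J=B(x_0,\rho)$, define
$$\operatorname{osc}_J(f)=\sup\{\|f(\cdot\mid x)-f(\cdot+u\mid x')\|_1:\ x,x'\in J,\ |u|\le\rho\}.$$

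**Lemma 5.1.** *Let $f_0\in\mathcal F_d$ and $\epsilon>0$. There is $T_0\ge1$ with the following property. For all small $\rho$ and every $J=B(x_0,\rho)$ with $Q(J)>0$, there are $M\le3T_0/\rho$ cells in $J\times\mathbb R$ such that every conditional density $f$ satisfies*

$$
\sup_{x\in J}\|f(\cdot\mid x)-f_0(\cdot\mid x)\|_1\le\epsilon+4\operatorname{osc}_J(f)+2\Delta(f)/Q(J).
$$

*Proof.* The map $x\mapsto f_0(\cdot\mid x)$ is uniformly continuous and has compact range in $L_1$. Hence $\sup_x\int_{|y|>T_0}f_0\le\epsilon/4$ for some $T_0$, and $\operatorname{osc}_J(f_0)\le\epsilon/8$ for small $\rho$.

Cover $[-T_0,T_0]$ by consecutive intervals $I_j$ of length $\rho$, and take $C_j=J\times I_j$. For $y\in I_j$, let $\bar f(y)$ be the average of $f$ over $C_j$ under $dy\,dQ$. For $x\in J$, with integrals over $\bigcup_jI_j$,

$$
\int|f(y\mid x)-\bar f(y)|\,dy\le2\operatorname{osc}_J(f),\qquad\int|\bar f-\bar f_0|\,dy=\Delta(f)/Q(J).
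$$

The first bound also applies to $f_0$. Now use $\|f-f_0\|_1=2\int(f_0-f)_+$. $\square$

## 6. Posterior consistency and rates in localized mixtures

Conditions D and G are in force throughout this section.

### 6.1. Local Kullback–Leibler property

We need prior mass near $f_0$ in only one window at a time. Closeness is measured by a Rényi-type integral, which yields exponential probability bounds.

**Definition 6.1.** Let $x_0\in\mathcal X$, $a\in\mathbb N$ and $W=B(x_0,3/a)$. The *local KL property* holds at $(x_0,a)$, with positive parameters $(\kappa,\delta,\eta,T)$, if there is a nonrandom function $g^*>0$ such that

$$
\Lambda_a\{g\ge e^{-1/n}g^*\text{ on }W\times[-T,T]\}\ge e^{-\kappa}, \tag{6.1}
$$

$$
\sup_{x\in W}\int_{-T}^Tf_0\,(f_0/g^*)^\eta\,dy\le1+\delta. \tag{6.2}
$$

The next lemma, proved in Appendix A, supplies (6.1).

**Lemma 6.2.** *Fix $c_0,C_0>0$ and an integer $m\ge0$. Let $n^{c_0}\le a\le n^2$, $K<a$, and*

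$$
g^*(y\mid x)=\sum_{l=1}^K\pi_l^*(x)\phi_{\sigma_l^*}(y-\mu_l^*),\qquad\pi_l^*=e^{P_l}\Big/\sum_{j=1}^Ke^{P_j},
$$

*where the $P_l$ are polynomials of degree at most $m$. Suppose that their coefficients and the $\mu_l^*$ are bounded in absolute value by $(\log n)^{C_0}$, and that $2/a\le\sigma_l^*\le n^{C_0}$. Then (6.1) holds for $T\le n^{C_0}$ with $\kappa=KL_n$.*

We consider two conditions on the truth.

**A1.** $f_0\in\mathcal F_d$, and $\sup_x\int\{1+|y|+f_0(y\mid x)\}^{\eta_0}f_0(y\mid x)\,dy<\infty$ for some $\eta_0\in(0,1]$.

**A2.** For some $s>0$ and $b\ge1$, $f_0$ belongs to the class $\mathcal H(s,b)$ of positive conditional densities with

$$
\|\log f_0\|_{C^s(\mathcal X\times[-t,t])}\le bt^b\quad(t\ge1),\qquad f_0(y\mid x)\le b\exp(-|y|^{1/b}).
$$

Condition A1 permits zeros, jumps in $y$, unbounded densities and Cauchy tails. Condition A2 is a conditional version of the class of Kruijer, Rousseau and van der Vaart (2010). It covers, for instance, finite normal mixtures whose means, log-variances and log-weights are $C^s$ functions of $x$. The following two lemmas are proved in Appendix B.

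**Lemma 6.3.** *Assume A1, and fix $\delta,c_0>0$. For $n^{c_0}\le a\le n$, the local KL property holds at every $(x_0,a)$ with parameters $(L_n,\ \delta,\ \eta_0/6,\ n^{3/\eta_0})$.*

**Lemma 6.4.** *Fix $c_0>0$. Let $n^{-1}\le w\le n^{-c_0}$, $T=(\log n)^{2b}$ and $a=\lceil8T(\log n)/w\rceil$. Uniformly over $f_0\in\mathcal H(s,b)$, the local KL property holds at every $(x_0,a)$ with parameters $(L_n/w,\ L_nw^{2s},\ 1,\ T)$.*

### 6.2. A local version of Schwartz's theorem

Given $(x_0,a)$, call a block *inner* if its level is at least $16a$ and its gate is not identically zero on $B(x_0,1/(4a))$. The gate of such a block vanishes outside $I=B(x_0,1/(2a))$. Let $U(x_0,a)$ be the sum of the levels of the inner blocks among the first $N$.

**Theorem 6.5.** *Let $n\ge3$ and $a\ge\log n$, and suppose the local KL property holds at $(x_0,a)$. Put*

$$
H=\kappa+(p+3)a+\{a+\delta nQ(W)\}/\eta,\qquad\Omega=\{\max_i|y_i|\le T\}.
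$$

*Then $E\{1_\Omega\Pi(\mathcal E\mid D_n)\}\le5e^{-a}$ for each of the following events.*

*(a) $\mathcal E=\{\Delta(f)>8\sqrt{(M+H)Q(W)/n}\}$, for any $M\ge1$ fixed cells in $I\times\mathbb R$.*

*(b) $\mathcal E=\{U(x_0,a)>6H,\ N<4n\}$.*

*Proof.* Let $\gamma$ be a point of $\{0,1/a,\dots,1\}^p$ nearest to $x_0$, and let $V(x)=\chi\{a(x-\gamma)\}$. Then $V=1$ on $I$ and $V=0$ outside $W$. In this proof a subscript $i$ denotes evaluation at $(x_i,y_i)$.

*Thinning.* Given the data, form a set $S\subset\{1,\dots,n\}$ by including each $i$ independently with probability $V(x_i)$. Define

$$
Z=\int\prod_{i\le n}f_i\,d\Pi,\qquad Z_{-S}=\int\prod_{i\notin S}f_i\,d\Pi,\qquad d\Pi_{-S}=Z_{-S}^{-1}\prod_{i\notin S}f_i\,d\Pi.
$$

Under the prior, $f=V_1g_1+(1-V_1)f'$, where $f'$ has law $\Pi$ and is independent of the first block. With probability at least $2^{-a}(a+1)^{-p}e^{-\kappa}$, the first block has gate $V$ and $g_1$ lies in the event in (6.1). Hence, on $\Omega$,

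$$
e^{\kappa+(p+2)a}Z\ge\int\prod_{i\le n}\big[V(x_i)g_i^*+\{1-V(x_i)\}f_i\big]\,d\Pi=E\Big(Z_{-S}\prod_{i\in S}g_i^*\ \Big|\ D_n\Big).
$$

The equality follows by expanding the product. Independence and (6.2) also give

$$
E\Big\{1_\Omega\prod_{i\in S}(f_{0,i}/g_i^*)^\eta\Big\}\le\{1+\delta Q(W)\}^n\le e^{\delta nQ(W)}.
$$

Apply Markov's inequality to each of these two displays. We obtain an event $\Omega'\subset\Omega$, with $P(\Omega\setminus\Omega')\le2e^{-a}$, on which $Z_{-S}\prod_{i\in S}f_{0,i}\le e^HZ$. On $\Omega'$, therefore,

$$
\Pi(\mathcal E\mid D_n)\le e^H\int_{\mathcal E}\prod_{i\in S}\frac{f_i}{f_{0,i}}\,d\Pi_{-S}.
$$

Let $P_f$ be the probability measure proportional to $V(x)f(y\mid x)\,dy\,dQ(x)$. Given $S$ and the observations outside $S$, the observations in $S$ are i.i.d. from $P_{f_0}$, while $\Pi_{-S}$ is fixed. So every test $\varphi$ based on the observations in $S$ satisfies

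$$
E\{1_\Omega\Pi(\mathcal E\mid D_n)\}\le2e^{-a}+E\varphi+e^HE\int_{\mathcal E}P_f^{|S|}(1-\varphi)\,d\Pi_{-S}. \tag{6.3}
$$

*Part (a).* Put $\bar n=n\int V\,dQ\le nQ(W)$ and $\epsilon=8\sqrt{(M+H)/\bar n}$. Use the $M$ cells and their complement as classes. On $\mathcal E$, the class probabilities of $P_f$ and $P_{f_0}$ are more than $\epsilon$ apart.

If $\bar n\le8a$, then $\epsilon>2$ and $\mathcal E$ is empty. Otherwise $P(|S|<\bar n/2)\le e^{-\bar n/8}\le e^{-a}$. Let $\varphi=1$ when $|S|<\bar n/2$, and use the test of Section 5 when $|S|\ge\bar n/2$. In the latter case (5.1) is at most $2^{M+1}e^{-4(M+H)}\le e^{-4H}$. Since $H\ge a$, (6.3) proves (a).

*Part (b).* Split the block sequence into the subsequence of non-inner blocks and the runs of inner blocks, possibly empty, that precede each of them. Under $\Pi$ the runs are i.i.d. and independent of the subsequence. If $i\notin S$ then $x_i\notin I$, so $f_i$ depends only on the subsequence. Thus the runs keep their prior law under $\Pi_{-S}$.

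The total level $Y$ of one run satisfies $E2^{Y/2}\le(1-\vartheta)^{-1}$, where

$$
\vartheta=\sum_{j\ge16a}2^{-j}2^{j/2}\le4\cdot2^{-8a}\le1/(8n).
$$

On $\{N<4n\}$, the variable $U(x_0,a)$ is at most the total level of the first $4n$ runs. Hence
$$\Pi_{-S}(\mathcal E)\le2^{-3H}(1-\vartheta)^{-4n}\le2e^{-2H}.$$
Take $\varphi=0$ in (6.3). $\square$

### 6.3. Strong consistency with the sup-$L_1$ neighborhood

Part (b) of Theorem 6.5 limits the narrow blocks near any point. The next two lemmas turn this into regularity of posterior draws.

**Lemma 6.6.** *For every data set, $\Pi(N\ge4n\mid D_n)\le4(3/4)^n$.*

*Proof.* Let $m_k$ be the marginal likelihood given $N=k$. Let $r_{ih}$ be the fraction of $f(y_i\mid x_i)$ contributed by block $h$ in (4.3). Deleting a block $h\le k$ does not decrease the weight of any other block. It therefore multiplies the likelihood by at least $\prod_i(1-r_{ih})\ge1-\sum_ir_{ih}$.

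The remaining blocks have the prior law given $N=k-1$. Summing over $h\le k$ and integrating gives $km_{k-1}\ge(k-n)m_k$. Since $\Pi(N=k)=2^{-k-1}$, we get $\Pi(N=k\mid D_n)\le\frac34\Pi(N=k-1\mid D_n)$ for $k\ge3n$. Summing the geometric series completes the proof. $\square$

**Lemma 6.7.** *(i) Every draw $g$ from $\Lambda_a$ satisfies $\int|\partial_vg(y\mid x)|\,dy\le Ca$, and $|\partial_v^kg|\le Ca\,k!\,(Ca)^k$ for all $k\ge0$.*

*(ii) If $1\le k\le\ell/2$, then $|\partial_v^k\chi|\le(C\ell^4)^k(\chi+e^{-\ell})$.*

*The constants depend only on $p$.*

The proof is in Appendix C.

Let $F_h$ be the mixture (4.3) formed from blocks $h,h+1,\dots$, and let $R_h=\prod_{l<h}(1-V_l)$. Then

$$
F_h=V_hg_h+(1-V_h)F_{h+1},\qquad\partial_vf=\sum_{h\le N+1}R_h\{V_h\partial_vg_h+(g_h-F_{h+1})\partial_vV_h\}. \tag{6.4}
$$

A block $h\le N+1$ is *visible* on a ball if its gate is not identically zero there. Other blocks can be discarded when studying $f$ on that ball.

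We say that a statement holds *with high posterior probability* if $E\{1_\Omega\Pi(\text{it fails}\mid D_n)\}=O(n^{-k})$ for every $k$, uniformly in $x_0$. Polynomially many such statements, with uniform bounds, then hold simultaneously.

**Theorem 6.8.** *Under D, G and A1, for every $\epsilon>0$,*
$$\Pi\{d_{SS}(f,f_0)>\epsilon\mid D_n\}\to0\quad\text{almost surely.}$$

*Proof.* Fix $\theta\in(0,1/4]$ and $\delta\in(0,1]$, to be chosen later. The constants $C$ below do not depend on $\epsilon$, $\theta$ or $\delta$. With $T=n^{3/\eta_0}$, condition A1 gives $P(\Omega^c)\le Cn^{-2}$.

Fix $x_0$, and let $a_0$ be the smallest positive integer with $a_0\ge\delta nQ\{B(x_0,1/a_0)\}$. Condition D and minimality give

$$
n^{1/(d+2)}\le a_0\le n,\qquad a_0\le2\delta nQ\{B(x_0,3/a_0)\}. \tag{6.5}
$$

For each integer $a\in[\sqrt{a_0},a_0]$, Lemma 6.3 and D allow us to apply Theorem 6.5 with $H\le Ca_0(a_0/a)^d$. Together with Lemma 6.6, this shows that with high posterior probability

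$$
N<4n,\qquad U(x_0,a)\le Ca_0(a_0/a)^d\quad\text{for all such }a. \tag{6.6}
$$

We deduce a Lipschitz bound on $B_0=B(x_0,1/(4a_0))$. Taking $a=a_0$ in (6.6) shows that all blocks visible on $B_0$ have level at most $\bar A=C_1a_0$, for a constant $C_1\ge16$. Let $N_j$ count those with level in $(2^{-j-1}\bar A,2^{-j}\bar A]$, and put $a=\min\{a_0,\lfloor2^{-j-5}\bar A\rfloor\}$.

* If $a\ge\sqrt{a_0}$, these blocks are inner for $(x_0,a)$. Hence $N_j\le U(x_0,a)/(16a)\le C2^{j(d+1)}$.
* Otherwise $2^j\ge\sqrt{a_0}/4$. Hence $N_j\le4n\le C2^{2j(d+2)}$ by (6.5).

For $N_j\ge1$, apply Lemma 6.7(ii) with $k=1$ and $\ell=2+\log N_j\le C(1+j)$. The blocks of the $j$th group satisfy

$$
|\partial_vV_h|\le C2^{-j}\bar A(1+j)^4(V_h+1/N_j).
$$

The sum of $R_h(V_h+1/N_j)$ over the group is at most $2$. By (6.4) and Lemma 6.7(i),

$$
\sup_{x\in B_0}\int|\partial_vf(y\mid x)|\,dy\le C\bar A+C\bar A\sum_{j\ge0}2^{-j}(1+j)^4\le Ca_0.
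$$

Thus $\operatorname{osc}_J(f)\le C\theta$ for $J=B(x_0,\theta/a_0)$.

Now apply Theorem 6.5(a), with $a=a_0$, to the $M\le3T_0a_0/\theta$ cells of Lemma 5.1. By D and (6.5), with high posterior probability,

$$
\frac{\Delta(f)}{Q(J)}\le C\theta^{-d}\Big\{\frac{M+H}{nQ(W)}\Big\}^{1/2}\le C\theta^{-d}(T_0\delta/\theta)^{1/2}.
$$

Choose $\theta$, and then $\delta$, so that the bound in Lemma 5.1 is at most $2\epsilon$. The balls $J$ cover $\mathcal X$ as $x_0$ ranges over a grid of mesh $n^{-2}$. Hence $E\,\Pi\{d_{SS}(f,f_0)>2\epsilon\mid D_n\}=O(n^{-2})$. This is summable, which gives almost sure convergence. $\square$

### 6.4. Adaptive rates with the sup-$L_1$ neighborhood

A window of width $w$ at $x$ contains about $nQ\{B(x,w)\}$ observations. Resolving the response at the same scale takes about $1/w$ parameters. Balancing the resulting stochastic error against a bias $w^s$ leads to

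$$
w_n(x)=\inf\big\{w>0:\ nw^{2s+1}Q\{B(x,w)\}\ge1\big\}.
$$

This function is $1$-Lipschitz, because $B(x,w)\subset B(x',w+|x-x'|)$. By right continuity and D, the value $w=w_n(x)$ satisfies

$$
n^{-1/(2s+1)}\le w\le(D/n)^{1/(2s+1+d)},\qquad1\le nw^{2s+1}Q\{B(x,w)\}\le C. \tag{6.7}
$$

**Theorem 6.9.** *Assume D and G. For every $s>0$ and $b\ge1$ there is $t<\infty$ such that, for every $k$,*

$$
\sup_{f_0\in\mathcal H(s,b)}E\,\Pi\Big\{\sup_{x\in\mathcal X}\frac{\|f(\cdot\mid x)-f_0(\cdot\mid x)\|_1}{w_n(x)^s}>(\log n)^t\ \Big|\ D_n\Big\}=O(n^{-k}).
$$

*In particular, this posterior probability tends to zero almost surely.*

*Proof.* Fix $x_0$. Put $w=w_n(x_0)$ and $Q_0=Q\{B(x_0,w)\}$, and take $T$ and $a$ from Lemma 6.4. By A2, both $\sup_x\int_{|y|>T}f_0$ and $P(\Omega^c)$ decay faster than every power of $n$.

Since $W\subset B(x_0,w)$, (6.7) shows that Theorem 6.5 applies with $H\le L_n/w$. So with high posterior probability, $N<4n$ and every block visible on $B_0=B(x_0,1/(4a))$ has level at most
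$$\bar A=16a+6H\le L_n/w.$$
We work on this event and discard the other blocks.

*Derivatives of $f$.* Let $r=\lceil(s+3)\log_2n\rceil$. Apply Lemma 6.7 with $\ell=2r$, and set $G=C\bar A$ and $L=C\bar Ar^4$ with $C$ large. On $B_0\times\mathbb R$,

$$
|\partial_v^jg_h|\le Gj!L^j\quad(j\ge0),\qquad|\partial_v^jV_h|\le L^j\Big(V_h+\frac1{4n}\Big)\quad(1\le j\le r).
$$

Fix a point and a direction, and put $m_{h,j}=|\partial_v^jF_h|/(Gj!L^j)$. We claim that $m_{h,j}\le10^j$ for $h\le N+1$ and $j\le r$. This is clear for $j=0$. Also $m_{N+1,j}\le1$ for all $j$, since $F_{N+1}=g_{N+1}$. If the claim holds for orders below $j$, Leibniz's rule applied to (6.4) gives, for $h\le N$,

$$
m_{h,j}\le(1-V_h)m_{h+1,j}+\Big(V_h+\frac1{4n}\Big)\Big\{1+\sum_{i=1}^j\frac{1+10^{j-i}}{i!}\Big\}.
$$

The expression in braces is at most $5\cdot10^{j-1}$. On iterating in $h$, the stick-breaking weights sum to one, and the terms $1/(4n)$ contribute at most one more. Thus $m_{h,j}\le10^j$, as claimed.

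Put $\rho=1/(20L)$, so that $w/L_n\le\rho\le1/(4a)$. By Taylor's theorem, on any cube of side $\rho$ in $B_0\times\mathbb R$, the function $f$ is within $G2^{-r}\le w^s$ of a polynomial of degree less than $r$.

Condition A2 gives $\|f_0\|_{C^s(\mathcal X\times[-T-1,T+1])}\le L_n$. So on any such cube with $|y|\le T+1$, the difference $f-f_0$ is within $e_n=L_nw^s$ of a polynomial $P$ of degree less than $r$.

*From cells to suprema.* Choose a cube $J\subset\mathcal X$ of side $\rho$ with $B(x_0,\rho/2)\subset J\subset B(x_0,\rho)$. Cover $[-T,T]$ by at most $3T/\rho$ consecutive intervals $I_j\subset[-T-1,T+1]$ of length $\rho$. Partition each $J\times I_j$ into equal subcubes of side $\rho/\{4(p+1)r^2\}$. These nonrandom subcubes are our cells, and there are $M\le L_n/w$ of them.

The projection of a cell on $\mathcal X$ contains a ball $B(x',w/L_n)$ with $B(x_0,w)\subset B(x',2w)$. By D, every cell therefore has $dy\,dQ$-measure at least $\rho Q_0/L_n$.

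Let $\|P\|$ be the supremum of $|P|$ on $J\times I_j$. Markov's inequality for polynomials bounds each first partial derivative of $P$ there by $2r^2\|P\|/\rho$. Hence $P$ oscillates by at most $\|P\|/2$ on each cell. On some cell $C_j^*\subset J\times I_j$ it has constant sign and modulus at least $\|P\|/2$. It follows that

$$
\sup_{J\times I_j}|f-f_0|\le\frac{L_n}{\rho Q_0}\Big|\int_{C_j^*}(f-f_0)\,dy\,dQ\Big|+3e_n.
$$

Multiply by $\rho$ and sum over $j$. Using $\|f-f_0\|_1=2\int(f_0-f)_+$ and the tail bound on $f_0$, we obtain

$$
\sup_{x\in J}\|f(\cdot\mid x)-f_0(\cdot\mid x)\|_1\le L_n\Delta(f)/Q_0+L_nw^s.
$$

By Theorem 6.5(a) and (6.7), with high posterior probability,
$$\Delta(f)/Q_0\le L_n(nwQ_0)^{-1/2}\le L_nw^s.$$

Finally, $w_n(x)\ge w/2$ on $J$, and the cubes $J$ cover $\mathcal X$ as $x_0$ ranges over a grid of mesh $n^{-2}$. A union bound completes the proof. All constants were uniform over $\mathcal H(s,b)$. $\square$

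**Corollary 6.10.** *Suppose $Q$ has a density bounded above and below. For every $s>0$ and $b\ge1$, the posterior contracts in $d_{SS}$ at rate $n^{-s/(2s+p+1)}(\log n)^t$, uniformly over $\mathcal H(s,b)$. The posterior mean has $d_{SS}$-risk of at most this order. If $b$ is large enough in terms of $s$ and $p$, then*

$$
\inf_{\hat f}\sup_{f_0\in\mathcal H(s,b)}E\,d_{SS}(\hat f,f_0)\ge c\,n^{-s/(2s+p+1)}.
$$

*Proof.* Here $w_n(x)\asymp n^{-1/(2s+p+1)}$ uniformly in $x$, which gives the contraction rate. The risk bound follows from convexity and $d_{SS}\le2$.

The lower bound is standard. Let $1/w=\lceil n^{1/(2s+p+1)}\rceil$. Let $\zeta\not\equiv0$ be smooth and supported in $(0,1)^{p+1}$, with $\int\zeta(x,y)\,dy=0$. Let $z_j$ be the lower corners of the cubes of side $w$ that tile $[0,1]^{p+1}$. For small $c$ and large $b$, the densities

$$
\phi(y)+cw^s\sum_j\theta_j\,\zeta\big[\{(x,y)-z_j\}/w\big],\qquad\theta_j\in\{0,1\},
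$$

belong to $\mathcal H(s,b)$. Changing one $\theta_j$ moves the law of an observation by at most $Cc^2/n$ in squared Hellinger distance. It contributes a fixed multiple of $w^{s+p+1}$ to the distance $\iint|f-f'|\,dy\,dx$, which is bounded by $d_{SS}$. There are $w^{-p-1}$ coordinates, so Assouad's lemma (Tsybakov, 2009, Chapter 2) gives a lower bound of order $w^s$. $\square$

**Remark 6.11.** The proof of Theorem 6.9 uses $f_0$ and the event $\Omega$ only through predictors in $W$, and Lemma 6.6 holds for all data. So if A2 holds only for $x$ in a subcube, the rate holds on compact subsets of its interior, whatever $f_0$ is elsewhere.

**Remark 6.12.** The proof of Lemma 6.3 needs only atoms with bounded $(\mu,\beta)$ and with $\sigma$ bounded away from zero and at most $n^C$. Theorem 6.8 therefore also holds when $G_0$ is a product of a normal law for $(\mu,\beta)$ and an inverse gamma law for $\sigma^2$, as in the example of PDT.

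## 7. Posterior consistency without localization

Let $\Pi_0$ be the law of the infinite mixture (1.1), (4.1), with or without intercept. The processes $\alpha_l$ are independent, and each has its own random value $\lambda_l$ of the parameter $\lambda$. We assume that, for some $\eta\in(0,1)$ and all large $k$,

$$
G_0\{1+|\beta|_1>Ck\sigma\}\le Ce^{-k},\qquad\sup_lP(\lambda_l>k^{1-\eta})\le e^{-k}. \tag{7.1}
$$

These bounds follow from conditions C1 and C2 of PDT. Their requirement that $\lambda_l\to0$ is not needed. Write $K_\epsilon(f_0)=\{f:\iint f_0\log(f_0/f)\,dy\,dQ<\epsilon\}$.

**Theorem 7.1.** *Assume (7.1), and suppose $Q\{B(x,r)\}\ge cr^d$ for all $x\in\mathcal X$ and $r\le1$. If $f_0\in\mathcal F_d$ and*

$$
-\log\Pi_0\{K_\epsilon(f_0)\}=o(\epsilon^{-1/d})\qquad(\epsilon\downarrow0), \tag{7.2}
$$

*then $\Pi_0\{d_{SS}(f,f_0)>\epsilon\mid D_n\}\to0$ in probability for every $\epsilon>0$.*

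*Proof.* By (7.2) there are $\epsilon_n$ with
$$b_n=n\epsilon_n-\log\Pi_0\{K_{\epsilon_n}(f_0)\}=o(n^{1/(d+1)}).$$
Choose integers $k=o(n^{1/(d+1)})$ with $k/(b_n+\log n)\to\infty$. For $f\in K_{\epsilon_n}(f_0)$, the positive part of $\log\prod_i(f_0/f)(y_i\mid x_i)$ has mean at most $n\epsilon_n+1$. Jensen's and Markov's inequalities then give, with probability tending to one,

$$
\int\prod_i(f/f_0)(y_i\mid x_i)\,d\Pi_0\ge e^{-k/4}. \tag{7.3}
$$

Write $\alpha_l(x)=\alpha_l^0(\sqrt{\lambda_l}\,x)$, where $\alpha_l^0$ has parameter $\lambda=1$. The $\lambda_l$ are tight, so (3.1) shows that the independent events $\{\inf_{\mathcal X}\alpha_l>0\}$ have probabilities bounded away from zero. For $k'=\lceil Ck\rceil$, at least $k$ of the first $k'$ events occur, except with probability $e^{-k}$. In that case $\sup_x\sum_{l>k'}\pi_l(x)\le2^{-k}$.

Apply Borell's inequality to $\nabla\alpha_l^0$ on each of the unit cubes covering $[0,\sqrt k]^p$, and use (7.1). Outside a set of total prior probability $e^{-k/2}$, we have the preceding tail bound together with

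$$
\sup_{\mathcal X}|\partial_v\alpha_l|\le Ck^{1-\eta/2},\qquad1+|\beta_l|_1\le Ck\sigma_l\qquad(l\le k').
$$

The Mills ratio bound gives $\phi(t)\le C\sqrt{\log k}\,\Phi(t)+1/k'$. Differentiating as in (6.4), we find that the sum of the first $k'$ terms of $f$ has directional derivatives of $L_1(dy)$-norm at most $Ck$. Thus $\operatorname{osc}_J(f)\le C\theta+2^{1-k}$ for every $J=B(x_0,\theta/k)$. By (7.3), the exceptional set has posterior probability tending to zero.

Fix a small $\theta$, and cover $\mathcal X$ by $O(k^p)$ such balls. For each ball, Lemma 5.1 uses $M=O(k)$ cells, while $nQ(J)/k\to\infty$. Apply the test of Section 5 to the observations with $x_i\in J$, rejecting also when there are fewer than $nQ(J)/2$ of them. Against $\{\Delta(f)>\epsilon Q(J)\}$, both its errors are at most $e^{-k}$. By (7.3), the union of these alternatives has posterior probability tending to zero. Lemma 5.1 finishes the proof, since $\epsilon$ and $\theta$ are arbitrary. $\square$

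**Remark 7.2.** For a design density bounded below, one can take $d=p$. A prior mass exponent of order $\epsilon^{-(p+1)/(2s)}$ corresponds to the minimax integrated rate, and it satisfies (7.2) only if $s>p(p+1)/2$. Theorems 6.8 and 6.9 have no such threshold.

## 8. Discussion

Uniform accuracy requires that a local error be cheap to repair and that an unsupported narrow feature be expensive to keep. The localized prior achieves both by charging a cost of order $a$ for a block of width $1/a$, a cost shared by all components of the block. Theorem 6.5 compares these costs within one window. It uses only the outer stick-breaking structure, so other laws $\Lambda_a$ satisfying Lemmas 6.2 and 6.7(i) give the same conclusions.

Several questions remain. We have not optimized the power of the logarithm, and the rates assume equal smoothness in $x$ and $y$. Condition A1 asks for an arbitrarily small moment, but uniformly in $x$, so it is not implied by the integrated conditions of PDT. Finally, we do not know whether (7.2) can be weakened to the plain Kullback–Leibler property when the design is uniform, an intercept is present and $G_0$ has full support.

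## Appendix A: Proof of Lemma 6.2

Let $\Psi(t)=\Phi^{-1}\{e^t/(1+e^t)\}$. For $l\le K$, define

$$
t_l=P_l-\log\sum_{j=1}^K\big(n^{-2}+1\{j>l\}\big)e^{P_j},\qquad\alpha_l^*=\Psi(t_l).
$$

Substituting $\alpha_1^*,\dots,\alpha_K^*$ in (4.1) gives the weights $\pi_l^*/(1+n^{-2})$.

Each derivative of the logarithm above is a polynomial, not depending on $K$, in weighted averages of products of derivatives of the $P_j$. So $t_l$ and its derivatives of any fixed order are bounded by $L_n$ on $\mathcal X$.

Next, $\Psi'=R\circ\Psi$, where $R=\Phi(1-\Phi)/\phi$ is bounded and satisfies $R'(u)=1-2\Phi(u)+uR(u)$. By induction, $\Psi$ and all its derivatives grow at most polynomially. Hence $\alpha_l^*$ and its derivatives of any fixed order are also bounded by $L_n$.

Apply Lemma 3.1 with $\rho=3/a$ and $(r+1)c_0\ge5$. For each $l$, with probability at least $e^{-L_n}$,

$$
\sup_W|\alpha_l-\alpha_l^*|\le L_nn^{-5},\qquad\|\alpha_l\|_*\le L_n\le\sqrt a.
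$$

The derivatives of $\log\Phi(u)$ and $\log\{1-\Phi(u)\}$ are at most $1+|u|$ in modulus. When these events hold for all $l\le K$, each of the first $K$ log-weights is therefore within $KL_nn^{-5}\le n^{-2}$ of its target on $W$.

Also require $(\mu_l,\beta_l,\log\sigma_l)$ to lie within $n^{-C_1}$ of $(\mu_l^*,0,\log\sigma_l^*)$. By G, this has probability at least $e^{-L_n}$. It implies $1+|\beta_l|_1\le a\sigma_l$. For $C_1$ large, it changes the logarithm of the $l$th kernel by at most $n^{-2}$ on $\mathcal X\times[-n^{C_0},n^{C_0}]$.

These $2K$ events are independent and lie inside the sets (4.2), so conditioning can only increase their probabilities. On their intersection, $g\ge e^{-3/n^2}g^*\ge e^{-1/n}g^*$ on $W\times[-T,T]$. $\square$

## Appendix B: Proofs of Lemmas 6.3 and 6.4

*Proof of Lemma 6.3.* Let $u_n$ be the mixture of the densities $\phi_{2^j}$, $0\le j\le\lceil\log_2T\rceil$, with weights proportional to $2^{-j}$. Considering the first $j$ with $2^j\ge|y|$ shows that $u_n(y)\ge c(1+|y|)^{-2}$ for $|y|\le T$.

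Fix $t,\zeta\in(0,1)$. Finite normal mixtures are $L_1$-dense among densities, and $x\mapsto f_0(\cdot\mid x)$ is uniformly continuous with compact range. So there is a fixed finite list of such mixtures with the following property. For large $n$, each $W$ admits a member $g$ with $\sup_{x\in W}\|f_0(\cdot\mid x)-g\|_1\le\zeta$.

Put $g^*=(1-t)g+tu_n$. It has $O(\log n)$ components, with constant log-weights of size $O(\log n)$. Lemma 6.2 gives (6.1) with $\kappa=L_n$.

For $x\in W$, the set $\{g<(1-t)f_0\}$ has $f_0(\cdot\mid x)$-probability at most $\zeta/t$. Outside this set, $f_0/g^*\le(1-t)^{-2}$. For all $|y|\le T$, we have $f_0/g^*\le C(1+|y|+f_0)^3/t$. With $\eta=\eta_0/6$, the Cauchy–Schwarz inequality and A1 bound the integral in (6.2) by

$$
(1-t)^{-2\eta}+Ct^{-\eta}(\zeta/t)^{1/2}.
$$

Choose $t$, and then $\zeta$, to make this at most $1+\delta$. $\square$

*Proof of Lemma 6.4.* We correct the mixing weights to cancel the bias of the normal kernel, an idea used by Kruijer, Rousseau and van der Vaart (2010) and de Jonge and van Zanten (2010). Call a quantity *negligible* if it decays faster than every power of $n$.

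Let $m=\lceil s\rceil-1$ and $Z\sim N(0,1)$. The map $P\mapsto EP(Z+\cdot)$ is a bijection on polynomials of degree at most $m$. Hence there are constants $e_0,\dots,e_m$ such that

$$
\sum_{j=0}^me_j\,EP(Z+j)=P(0) \tag{B.1}
$$

for all such $P$. In particular $\sum_je_j=1$. Let $\mu_l^*$ run through the multiples of $w/\log n$ in $[-T-1,T+1]$. Their number $K$ is less than $a$. Define

$$
u_l(x)=\frac w{\log n}\sum_je_jf_0(\mu_l^*+jw\mid x),\qquad\tilde g(y\mid x)=\sum_lu_l(x)\phi_w(y-\mu_l^*).
$$

Fix $x$ and $|y|\le T$. Put $F(t)=f_0(y+wt\mid x)/f_0(y\mid x)$ and $t_l=(\mu_l^*-y)/w$. Then

$$
\frac{\tilde g(y\mid x)}{f_0(y\mid x)}=\frac1{\log n}\sum_l\phi(t_l)\sum_je_jF(t_l+j).
$$

By A2, $|\log F(t)|\le L_n|wt|^{\min(s,1)}\le1+|t|$ whenever $|y+wt|\le T+2$. So the terms with $|t_l|>\log n$ have a negligible sum.

For $|t|\le\log n+m$ we have $\log F(t)=o(1)$, and Taylor's theorem gives $F(t)=P(t)+O(L_nw^s)$. Here $P$ has degree at most $m$ and bounded coefficients, and $P(0)=1$. Replace $F$ by $P$, and extend the sum to the whole lattice of spacing $1/\log n$. The total error is $O(L_nw^s)$.

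By Poisson summation, the lattice sum differs negligibly from the left side of (B.1). Indeed, the Fourier transform of a polynomial times $\phi$ has Gaussian decay, and the nonzero frequencies are multiples of $2\pi\log n$. Thus

$$
\tilde g=f_0\{1+O(L_nw^s)\}\quad\text{on }\mathcal X\times[-T,T]. \tag{B.2}
$$

The function $x\mapsto\sum_je_jf_0(\mu_l^*+jw\mid x)/f_0(\mu_l^*\mid x)$ takes values in $[1/2,2]$ and has $C^s$-norm at most $L_n$. Therefore

$$
0<u_l\le2(w/\log n)f_0(\mu_l^*\mid\cdot),\qquad\|\log u_l\|_{C^s(\mathcal X)}\le L_n.
$$

Treating $|\mu_l^*|>T-1$ and $|\mu_l^*|\le T-1$ separately shows that $\int_{|y|>T}\tilde g$ is negligible. With (B.2), this gives $\sum_lu_l=1+O(L_nw^s)$.

Let $P_l$ be the Taylor polynomial of degree $m$ of $\log u_l$ at $x_0$. Define $g^*$ as in Lemma 6.2 with $\sigma_l^*=w$. That lemma gives (6.1) with $\kappa=KL_n\le L_n/w$.

Since $W\subset B(x_0,w)$, we have $\pi_l^*=u_l\{1+O(L_nw^s)\}$ on $W$, uniformly in $l$. So $g^*$ satisfies (B.2) for $x\in W$ and has negligible mass outside $[-T,T]$. For $x\in W$,

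$$
\int_{-T}^T\frac{f_0^2}{g^*}=\int_{-T}^T\Big\{\frac{(f_0-g^*)^2}{g^*}+2f_0-g^*\Big\}\le1+L_nw^{2s}.\qquad\square
$$

## Appendix C: Proof of Lemma 6.7

(i) Continue $g$ analytically along $(x,y)+\zeta v$, for complex $\zeta$ with $|\zeta|\le1/(40a)$. By (4.2) and the Schwarz lemma, $\alpha_l$ moves from its real value $t$ by at most $2\sqrt a|\zeta|\le1/(20\sqrt a)$. For complex $u$ of this size, since $|t|\le\sqrt a$,

$$
|\phi(t+u)|\le e^{|tu|+|u|^2/2}\phi(t)\le2\phi(t)\le4\sqrt a\,\Phi(t).
$$

So each stick length $\nu_l$ moves by at most $\nu_l/2$. The continued weights are then bounded in modulus by $\frac32\nu_l\prod_{j<l}(1-\nu_j/2)$, and these bounds sum to at most $3$.

By (4.2), the argument of the $l$th kernel moves by some $u$ with $|u|\le\sigma_l$. For such $u$, $|\phi_{\sigma_l}(t+u)|\le2\phi_{\sigma_l}(t+\operatorname{Re}u)$. Since $\sigma_l\ge1/a$, the continuation of $g$ has modulus at most $6a$ and $L_1(dy)$-norm at most $6$. Cauchy's integral formula gives both assertions.

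(ii) For $t>0$, we have $\psi^{(k)}(t)=P_k(1/t)\psi(t)$, where $P_0=1$ and $P_{k+1}(u)=u^2\{P_k(u)-P_k'(u)\}$. So $P_k$ has degree $2k$, and its absolute coefficients sum to at most $(2k)^k\le\ell^k$. The function $u^{2k}e^{-u}$ decreases for $u\ge\ell$. Treating $1/t\le\ell$ and $1/t>\ell$ separately gives

$$
|\psi^{(k)}|\le\ell^{3k}(\psi+e^{-\ell}).
$$

The function $S(t)=\psi(t)+\psi(1-t)$ takes values in $[e^{-2},2]$ and satisfies $|S^{(k)}|\le4\ell^{3k}$. Differentiating $S\cdot(1/S)=1$ shows inductively that $|(1/S)^{(k)}|\le e^2k!(C\ell^3)^k$.

Since $\psi\le2\omega$ and $k!\le\ell^k$, Leibniz's rule gives $|\omega^{(k)}|\le(C\ell^4)^k(\omega+e^{-\ell})$. A second application, to the $2p$ factors of $\chi$, yields
$$|\partial_v^k\chi|\le(C\ell^4)^k(\chi+4^pe^{-\ell}).$$
Enlarging $C$ proves (ii). $\square$
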